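# A Short Proof of the Null Limit of the Global Group Test Under a Continuous Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cui and Peng (2026) test whether a group of covariates affects a range of outcome quantiles by integrating squared studentized regression quantiles. We give a short, self-contained proof of the limit null distribution of their statistic, including the uniform consistency of its variance estimate. We assume a finite, nonsingular second moment matrix for the covariates, and a conditional density that is bounded and continuous near the tested quantiles and positive at them. A small change of quantile level and the perturbation used for variance estimation both shift the right side of one monotone equation, so a single convexity lemma handles both. No preliminary consistency result, Donsker theorem or chaining argument is needed. If continuity is dropped and only a density bound and a local eigenvalue bound are imposed, the limit still holds when the variance estimate stays away from zero, and it can fail otherwise.

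*Key words and phrases:* Convexity; Cramér–von Mises statistic; Interval quantile independence; Regression quantiles.

## 1. Introduction

A covariate may matter for one part of an outcome distribution and not for another. To detect such effects, Cui and Peng (2026) fit a working linear quantile regression over an interval of levels, integrate each squared studentized slope, and take the largest integral. Their Theorem 1 gives the limit null distribution of this statistic, and it is the subject of this paper.

The usual route to such a limit is the weak convergence of the whole regression quantile process. Gutenbrunner and Jurečková (1992) established this convergence in linear models, and Koenker and Machado (1999) derived tests with Brownian bridge limits. Angrist et al. (2006) allowed misspecification, combining uniform consistency, a bound on the score at the estimator, and stochastic equicontinuity over a Donsker class. Cui and Peng (2026) also develop uniform consistency and weak convergence results. Closest to the present work are the convexity arguments of Pollard (1991) and Hjort and Pollard (1993), extended to processes by Kato (2009); see also Jurečková (2021). These remove the consistency step. They still use an approximation over the continuum of levels and a functional limit theorem in the supremum norm, and they leave the variance estimate to be treated separately.

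In this work, we use the fact that the quantile level enters the score linearly. Moving the level by at most $n^{-1/2}$ shifts the right side of the estimating equation by a bounded amount. The variance estimate of Peng and Fine (2009), which the test uses, is defined by shifts of the same kind. It therefore suffices to evaluate the score at $O(n^{1/2})$ nonrandom points, which a fourth moment bound controls simultaneously. Convexity then locates every root of every shifted equation. The statistic is a continuous function on $L^2$, so the central limit theorem for independent summands in that space completes the proof.

The individual devices are classical. Locating roots by monotonicity goes back to Minty (1962) and, in regression, Jurečková (1977). Bahadur (1966) combined a grid with monotonicity for sample quantiles, and Parzen et al. (1994) used shifted quantile scores for resampling. For the Hilbert space treatment of quadratic statistics, see van der Vaart and Wellner (1996, Section 1.8). Our contribution is the reduction that lets one finite set of score evaluations control both the numerator and the denominator at all levels.

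Section 2 states the theorem under finite second moments and a bounded, continuous, nondegenerate conditional density. Section 3 contains the entire proof. The Supplementary Material concerns only the scope of the result.

## 2. The Global Test and Its Null Limit

### 2.1 Formulation of the test statistic

Let $X_G\in R^J$ with $J$ fixed, let $Z=(1,X_G^{\mathsf T})^{\mathsf T}$, and let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z)$. Coordinates are numbered $0,\dots,J$, and $|\cdot|$ is the Euclidean norm. Fix $\Delta=[\tau_L,\tau_U]$ with $0<\tau_L<\tau_U<1$. Write $q(\tau)=Q_Y(\tau)$ and $\mathcal Q=[q(\tau_L),q(\tau_U)]$. The null hypothesis is

$$H_{0,G}:\quad Q_Y(\tau\mid X_G)=q(\tau)\ \text{ a.s., for }\tau\in\Delta .$$

With $\rho_\tau(u)=u\{\tau-I(u\le0)\}$, define

$$S_n(b,\tau)=n^{-1/2}\sum_{i=1}^n Z_i\{I(Y_i\le Z_i^{\mathsf T}b)-\tau\},\qquad \mu(b,\tau)=E[Z\{I(Y\le Z^{\mathsf T}b)-\tau\}].$$

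Since $S_n$ is a step function, a *root* of $S_n(b,\tau)=e$ means, as usual, a minimizer of

$$n^{-1/2}\sum_{i=1}^n\rho_\tau(Y_i-Z_i^{\mathsf T}b)-e^{\mathsf T}b. \tag{2.1}$$

This function is convex, and $S_n(b,\tau)-e$ is a subgradient at $b$. Any measurable choice of roots is allowed.

Let $\widehat\theta(\tau)$ be a root for $e=0$, with slopes $\widehat\beta^{(1)}(\tau),\dots,\widehat\beta^{(J)}(\tau)$. Let $E_n(\tau)$ be the symmetric square root of

$$\widehat\Sigma(\tau)=n^{-1}\sum_{i=1}^n Z_iZ_i^{\mathsf T}[I\{Y_i\le Z_i^{\mathsf T}\widehat\theta(\tau)\}-\tau]^2 .$$

For each column $e$ of $E_n(\tau)$, subtract $\widehat\theta(\tau)$ from a root of $S_n(b,\tau)=e$. These differences form the columns of $D_n(\tau)$. Let $\widehat\sigma_n^{(j)}(\tau)^2$ be the $(j,j)$ entry of $nD_n(\tau)D_n(\tau)^{\mathsf T}$. The statistic of Cui and Peng (2026) is

$$\widehat T_{UC}=\max_{1\le j\le J}\int_\Delta\big|n^{1/2}\widehat\beta^{(j)}(\tau)/\widehat\sigma_n^{(j)}(\tau)\big|^2d\tau .$$

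### 2.2 The limit null distribution

We use two conditions.

**(C1)** The matrix $\Omega=E(ZZ^{\mathsf T})$ is finite and positive definite, and the conditional distribution function $F(y\mid Z)$ of $Y$ is continuous in $y$.

**(C2)** On a neighborhood of $\mathcal Q$, $Y$ has a conditional density $f(y\mid Z)$ that is bounded by a constant and continuous in $y$. The eigenvalues of $A(\tau)=E[ZZ^{\mathsf T}f\{q(\tau)\mid Z\}]$ are bounded away from zero on $\Delta$.

Write $\omega_{jk}$ for the entries of $\Omega^{-1}$.

**Theorem 1** *Suppose that (C1), (C2) and $H_{0,G}$ hold. Then*

$$\widehat T_{UC}\to_d\max_{1\le j\le J}\int_\Delta\{\mathcal X^{(j)}(\tau)\}^2d\tau,$$

*where $(\mathcal X^{(1)},\dots,\mathcal X^{(J)})$ is the mean zero Gaussian process with*

$$E\{\mathcal X^{(j)}(s)\mathcal X^{(k)}(\tau)\}=\frac{\omega_{jk}}{(\omega_{jj}\omega_{kk})^{1/2}}\cdot\frac{\min(s,\tau)-s\tau}{\{s(1-s)\tau(1-\tau)\}^{1/2}}. \tag{2.2}$$

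This is the covariance of the standardized slope coordinates of the influence function $A(\tau)^{-1}Z[I\{Y\le q(\tau)\}-\tau]$, which Cui and Peng (2026) use to calibrate the test. The covariates may be discrete or unbounded, and may affect the quantiles of $Y$ outside $\Delta$.

*Remark 1:* Condition (C1) is among the standing assumptions of Cui and Peng (2026). Their further conditions S3–S4 appear in a supplement that was not available to us, so we have not compared them with (C2) word for word. We use (C2) only to bound the density and to linearize $\mu$, as in (3.2) below. Regularity conditions in this literature are sometimes stated through bounds alone, in the following form.

**(C2′)** The conditional density $f(y\mid Z)$ exists and is bounded by a constant. The eigenvalues of $E\{ZZ^{\mathsf T}f(Z^{\mathsf T}b\mid Z)\}$ are bounded away from zero for $b$ within a fixed positive distance of $\{(q(\tau),0,\dots,0)^{\mathsf T}:\tau\in\Delta\}$.

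The next result treats this case. Its proof is in Section S1 of the Supplementary Material.

**Proposition 1** *(a) Under (C1), (C2′) and $H_{0,G}$, the conclusion of Theorem 1 holds if $\max_j\sup_{\tau\in\Delta}1/\widehat\sigma_n^{(j)}(\tau)=O_p(1)$. In particular, it holds if the variance estimate is uniformly consistent.*

*(b) This proviso cannot be removed. There is a distribution satisfying (C1), (C2′) and $H_{0,G}$, with $Z$ bounded and $q$ Lipschitz on $\Delta$, for which $\widehat T_{UC}$, as defined in Section 2.1, is not bounded in probability.*

## 3. The Proposed Proof

### 3.1 Preliminaries

Put $u_0=(1,0,\dots,0)^{\mathsf T}$, $\theta(\tau)=q(\tau)u_0$ and $W_n(\tau)=S_n\{\theta(\tau),\tau\}$. By $H_{0,G}$ and continuity,

$$F\{q(\tau)\mid Z\}=\tau\quad\text{a.s., for }\tau\in\Delta. \tag{3.1}$$

Apply (3.1) on a countable dense set of levels and use monotonicity. Almost surely, $F(\cdot\mid Z)$ agrees on $\mathcal Q$ with the marginal distribution function of $Y$. Hence $f_\tau=f\{q(\tau)\mid Z\}$ is nonrandom and $A(\tau)=f_\tau\Omega$, with $f_\tau$ bounded away from zero and infinity.

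The quotients $[F\{q(\tau)+s\mid Z\}-\tau]/s$ are bounded by a constant. For almost every $Z$ they tend to $f_\tau$ as $s\to0$, uniformly in $\tau$. Dominated convergence gives

$$\sup_{\tau\in\Delta}|\mu\{\theta(\tau)+b,\tau\}-A(\tau)b|=o(|b|)\qquad(b\to0). \tag{3.2}$$

For independent copies $(w_i,V_i)$ of a random vector $w$ and a real variable $V$, we have

$$E\sup_y\Big|n^{-1/2}\sum_{i=1}^n\big[w_iI(V_i\le y)-E\{wI(V\le y)\}\big]\Big|^2\le16E|w|^2. \tag{3.3}$$

Indeed, symmetrization replaces the centering by independent random signs at the cost of a factor 4. Given the data, the signed sums are partial sums taken in the order of the $V_i$, and Doob's $L^2$ inequality costs another factor 4. Taking $(w,V)=(Z,Y)$, at $y=q(\tau)$ and $y=\infty$, shows that $\sup_{\tau\in\Delta}|W_n(\tau)|=O_p(1)$.

### 3.2 Two lemmas

The first lemma says that finitely many subgradients locate a minimum.

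**Lemma 1** *For $K\ge1$ and $\varepsilon>0$, put $\delta=\varepsilon/(6K^2)$, and let $H$ be a finite $\delta$-net of $\{x\in R^{J+1}:|x|\le K+\varepsilon\}$. Let $\varphi:R^{J+1}\to R$ be convex, with a subgradient $m(x)$ at each $x$. Suppose that*

$$\max_{x\in H}|m(x)-A(x-g)|\le\delta,$$

*where $|g|\le K$ and $A$ is symmetric with eigenvalues in $[1/K,K]$. Then $\varphi$ attains its minimum, and every minimizer is within $2\varepsilon$ of $g$.*

*Proof.* Let $b=g+ru$ with $|u|=1$ and $r>2\varepsilon$. Choose $x\in H$ within $\delta$ of $g+\varepsilon u$. Then

$$\Big|\frac{m(x)}{\varepsilon}-Au\Big|\le\frac{2K\delta}{\varepsilon},\qquad\Big|\frac{b-x}{r-\varepsilon}-u\Big|\le\frac\delta\varepsilon .$$

The inner product of $m(x)/\varepsilon$ and $(b-x)/(r-\varepsilon)$ is therefore at least $1/K-5K\delta/\varepsilon>0$. Hence

$$\varphi(b)\ge\varphi(x)+m(x)^{\mathsf T}(b-x)>\varphi(x).$$

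The point $x$ lies in the closed ball of radius $2\varepsilon$ about $g$, on which the continuous function $\varphi$ attains a minimum. Both claims follow. ∎

Let $\Delta_n=\Delta\cap\{\tau_L+kn^{-1/2}:k=0,1,\dots\}$. This grid has at most $n^{1/2}+1$ points.

**Lemma 2** *Under the assumptions of Theorem 1, for each fixed $x\in R^{J+1}$,*

$$\max_{t\in\Delta_n}\big|S_n\{\theta(t)+n^{-1/2}x,t\}-W_n(t)-A(t)x\big|\to_p0 .$$

*Proof.* The difference of the first two terms is $n^{-1/2}\sum_iZ_id_i(t)$, where

$$d_i(t)=I\{Y_i-n^{-1/2}Z_i^{\mathsf T}x\le q(t)\}-I\{Y_i\le q(t)\}.$$

By (3.2), its mean is $A(t)x+o(1)$, uniformly in $t$. Split each summand according to whether $|Z_i|\le L$ or $|Z_i|>L$, and center both parts.

Let $\zeta_i$ be a coordinate of $Z_id_i(t)I(|Z_i|\le L)$. It is bounded by $L$, and it vanishes unless $|Y_i-q(t)|\le L|x|n^{-1/2}$. Thus $E\zeta_i^2=O(n^{-1/2})$, and

$$E\Big\{n^{-1/2}\sum_i(\zeta_i-E\zeta_i)\Big\}^4\le3(E\zeta_1^2)^2+(2L)^4/n=O(n^{-1}),$$

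uniformly in $t$. Summing over $\Delta_n$ shows that the maximum of the first part tends to zero in probability.

By two applications of (3.3), the maximum of the second part has root mean square at most $8[E\{|Z|^2I(|Z|>L)\}]^{1/2}$. Let $n\to\infty$ and then $L\to\infty$. ∎

### 3.3 Proof of Theorem 1

For $\tau\in\Delta$, let $t$ be the largest point of $\Delta_n$ not exceeding $\tau$, and put $a=n^{1/2}(\tau-t)\in[0,1]$. All $o_p$ and $O_p$ terms below are uniform in $\tau$. The key identity is

$$S_n(b,\tau)=S_n(b,t)-a\bar Z,\qquad \bar Z=n^{-1}\sum_iZ_i. \tag{3.4}$$

*Step 1: all roots at once.* Fix $R<\infty$. We claim that, with probability tending to one, $S_n(b,\tau)=e$ has a root for all $\tau\in\Delta$ and $|e|\le R$. We also claim that, uniformly over all these roots,

$$n^{1/2}\{b-\theta(t)\}=g+o_p(1),\qquad g=A(t)^{-1}\{e+aEZ-W_n(t)\}. \tag{3.5}$$

Substitute $b=\theta(t)+n^{-1/2}x$ in (2.1) and multiply by $n^{1/2}$. The result is a convex function of $x$ with subgradient $m(x)=S_n\{\theta(t)+n^{-1/2}x,\tau\}-e$. By (3.4),

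$$m(x)-A(t)(x-g)=\big[S_n\{\theta(t)+n^{-1/2}x,t\}-W_n(t)-A(t)x\big]-a(\bar Z-EZ).$$

The right side does not involve $e$. By Lemma 2 and the law of large numbers, it is $o_p(1)$ on any fixed finite set of $x$.

Given $\varepsilon>0$, choose $K$ so that every $A(t)$ has eigenvalues in $[1/K,K]$, and so that $\sup_{\tau,e}|g|\le K$ with probability at least $1-\varepsilon$ for all $n$. With probability at least $1-\varepsilon-o(1)$, Lemma 1 then applies to all $(\tau,e)$ simultaneously. This proves both claims.

Since $EZ=\Omega u_0$, the term $A(t)^{-1}aEZ=au_0/f_t$ affects only the intercept. Taking $e=0$ in (3.5) gives

$$n^{1/2}\widehat\beta^{(j)}(\tau)=-\{\Omega^{-1}W_n(t)\}_j/f_t+o_p(1),\qquad j=1,\dots,J. \tag{3.6}$$

*Step 2: the variance estimate.* Finite second moments imply $\max_i|Z_i|=o_p(n^{1/2})$. So (3.5) gives $\max_i|Z_i^{\mathsf T}\widehat\theta(\tau)-q(t)|=o_p(1)$.

For each vector $v$, the nondecreasing function $y\mapsto n^{-1}\sum_i(v^{\mathsf T}Z_i)^2I(Y_i\le y)$ converges at every $y\in[-\infty,\infty]$ to its continuous mean. It therefore converges uniformly. By (3.1), the mean at $q(t)$ is $t\,v^{\mathsf T}\Omega v$. Sandwiching the indicators yields

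$$n^{-1}\sum_iZ_iZ_i^{\mathsf T}I\{Y_i\le Z_i^{\mathsf T}\widehat\theta(\tau)\}=\tau\Omega+o_p(1).$$

As $(I-\tau)^2=(1-2\tau)I+\tau^2$ for an indicator $I$, we obtain $\widehat\Sigma(\tau)=\tau(1-\tau)\Omega+o_p(1)$.

In particular, the columns of $E_n(\tau)$ lie in a fixed ball with probability tending to one, so (3.5) applies to them. Subtracting the case $e=0$ gives $n^{1/2}D_n(\tau)=A(t)^{-1}E_n(\tau)+o_p(1)$. Hence

$$\widehat\sigma_n^{(j)}(\tau)^2=\tau(1-\tau)\omega_{jj}/f_t^2+o_p(1). \tag{3.7}$$

*Step 3: the limit.* The density cancels between (3.6) and (3.7), leaving

$$\frac{n^{1/2}\widehat\beta^{(j)}(\tau)}{\widehat\sigma_n^{(j)}(\tau)}=-\frac{\{\Omega^{-1}W_n(t)\}_j}{\{\tau(1-\tau)\omega_{jj}\}^{1/2}}+o_p(1). \tag{3.8}$$

By (3.1), $E|W_n(\tau)-W_n(t)|^2\le n^{-1/2}E|Z|^2$. So, as an element of $L^2(\Delta;R^J)$, the vector of studentized slopes equals $n^{-1/2}\sum_i\eta_i+o_p(1)$, where

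$$\eta_i^{(j)}(\tau)=\frac{(\Omega^{-1}Z_i)_j\,[\tau-I\{Y_i\le q(\tau)\}]}{\{\tau(1-\tau)\omega_{jj}\}^{1/2}} .$$

The $\eta_i$ are independent and identically distributed. By (3.1), they have mean zero, covariance (2.2), and $E\|\eta_i\|^2=J(\tau_U-\tau_L)$.

In a separable Hilbert space, normalized sums of independent, identically distributed, centered elements with finite second moment converge in distribution to the centered Gaussian element with the same covariance (van der Vaart and Wellner, 1996, Section 1.8). This follows from the finite-dimensional central limit theorem, because the mean square error of truncating an orthonormal expansion does not depend on $n$. Applying the continuous map $\eta\mapsto\max_j\int_\Delta\{\eta^{(j)}(\tau)\}^2d\tau$ completes the proof. ∎

## 4. Remarks

The uniformity of (3.5) in $e$ makes Theorem 1 insensitive to how the equations are solved. An approximate solution with $S_n(b,\tau)=e+o_p(1)$ is an exact root for the right side $S_n(b,\tau)$, so it is covered. One may also multiply $E_n(\tau)$ by a data-dependent factor in a fixed compact subset of $(0,\infty)$ and divide $D_n(\tau)$ by the same factor.

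The screening results of Cui and Peng (2026) are separate statements, and we do not reprove them. They rest on an exponential inequality, their Theorem 2, whose case $\zeta=1/2$ bounds the probability of a fixed deviation of $n^{-1}\widehat T_{UC}$ by a multiple of $\exp(-\eta n)$. Section S2 shows that this rate fails in a Gaussian example for the variance estimate printed in their main text. The example does not address any modification of that estimate in their supplement.

## Supplementary Material

### S1. Proof of Proposition 1

**Part (a).** Put $\ell_t(x)=n^{1/2}\mu\{\theta(t)+n^{-1/2}x,t\}$, so that $\ell_t(0)=0$. Integrating the matrix in (C2′) along segments shows that, for some $K$, $\ell_t$ is $K$-Lipschitz and $x^{\mathsf T}\ell_t(x)\ge|x|^2/K$ for $|x|\le n^{1/2}/K$. When $g=0$, the proof of Lemma 1 uses only these properties of $x\mapsto Ax$.

The centered bounds in Lemma 2 do not use continuity of the density. With (3.4), they give, for fixed $x$,

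$$\sup_\tau|S_n\{\theta(t)+n^{-1/2}x,\tau\}-\ell_t(x)|\le\sup_\tau|W_n(\tau)|+|\bar Z|+o_p(1).$$

Since $\delta=\varepsilon/(6K^2)$, applying Lemma 1 with $\varepsilon$ large yields $\sup_\tau|n^{1/2}\widehat\beta^{(j)}(\tau)|=O_p(1)$. The same argument gives the existence of roots for bounded $e$.

Let $r_n(\tau)$ be the vector of studentized slopes minus $n^{-1/2}\sum_i\eta_i(\tau)$. By the proviso, $\sup_\tau|r_n(\tau)|=O_p(1)$.

For almost every interior $\tau$, the distribution function of $Y$ has a positive derivative $f_\tau$ at $q(\tau)$. Dominated convergence then gives (3.2) at that single level, with $A(\tau)=f_\tau\Omega$. The derivation of (3.8), with $\{\tau\}$ in place of $\Delta$, shows that $r_n(\tau)\to_p0$.

By bounded convergence, $E\int_\Delta\min(|r_n|^2,M)\,d\tau\to0$ for every $M$. Together with $\sup_\tau|r_n|=O_p(1)$, this gives $\int_\Delta|r_n|^2d\tau\to_p0$. The central limit argument of Step 3 finishes the proof. ∎

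**Part (b).** Take $J=2$ and $\Delta=[1/4,3/4]$. Let

$$v_1=\begin{pmatrix}2\\-1\\2\end{pmatrix},\quad v_2=\begin{pmatrix}2\\2\\-1\end{pmatrix},\quad v_3=\begin{pmatrix}1\\-2\\-2\end{pmatrix},\quad P=\begin{pmatrix}25&-5&-5\\-5&2&0\\-5&0&5\end{pmatrix}.$$

Let $Z$ be uniform on the three points $z_l=Pv_l/45$, each of which has leading coordinate 1. The $v_l$ are orthogonal with length 3, and $P$ is positive definite. Hence $\Omega^{-1/2}z_l=v_l/\sqrt3$. The last coordinate of any $b$ equals $3(z_1+z_2-2z_3)^{\mathsf T}b$.

Choose a continuous, strictly increasing, piecewise linear function $\psi$ such that:

- $\psi(x+20)=\psi(x)+20$;
- $\psi$ has slope 1 within $1/10$ of every integer;
- $\psi$ takes the values $-3,0,1,9,10,11$ at $-1,0,2,8,10,11$, respectively.

Then, for $k=0,1,2$,

$$\psi(v_{1k})+\psi(v_{2k})-2\psi(10+v_{3k})=-20=2\psi(0)-2\psi(10). \tag{S.1}$$

Let $n$ run through a sparse sequence of large integers, and put $h=(12n)^{-1/2}$. Enlarge the window $[1/2+n^{-1/4},\,1/2+4n^{-1/4}]$ minimally so that its endpoints are multiples of $20h$. For a sufficiently sparse sequence the windows are disjoint. Set $q(u)=h\psi(u/h)$ on each window and $q(u)=u$ elsewhere on $[1/8,7/8]$. Complete $q$ with exponential tails, and let $Y=q(U)$ with $U$ uniform and independent of $Z$. Since $q$ is bi-Lipschitz near $\Delta$, the stated conditions hold.

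Criterion (2.1) separates over the three groups. If group $l$ has size $n_l$, a root has $z_l^{\mathsf T}b$ equal to a sample quantile of that group at level

$$\tau+n^{1/2}z_l^{\mathsf T}\Omega^{-1}e/(3n_l).$$

Taking $e=0$ gives $\widehat\Sigma(\tau)=\Omega/4+O_p(n^{-1/2})$ on the window. Column $k$ of $E_n(\tau)$ therefore moves the level in group $l$ by $hv_{lk}+O_p(n^{-1})$.

Let $\gamma_l$ be the sample quantile function of the $U_i$ in group $l$. Binomial tail bounds and a union bound over pairs of order statistics give, uniformly in $s$ and $\tau$,

$$\gamma_l(s)-\gamma_l(\tau)=s-\tau+O_p\{(|s-\tau|\log n/n)^{1/2}+\log n/n\}. \tag{S.2}$$

Thus $\gamma_l(\tau)/h=\tau/h+w_l+o_p(1)$ on the window, where $w_l=\{\gamma_l(1/2)-1/2\}/h$. The vector $(w_1,w_2,w_3)$ has a nondegenerate normal limit. With probability bounded away from zero, it is within $1/40$ of $(0,0,10)$.

On this event, consider the $\tau$ in the middle third of the window for which $\tau/h$ is within $1/40$ of a multiple of 20. They form a set with measure of order $n^{-1/4}$. Outside an event of vanishing probability, all the relevant arguments of $\psi$ then lie on its pieces of slope 1. By (S.1) and (S.2), uniformly on this set,

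$$|n^{1/2}\widehat\beta^{(2)}(\tau)|\ge1,\qquad\widehat\sigma_n^{(2)}(\tau)^2=O_p(n^{-1/2}\log n).$$

Consequently, $\mathrm{pr}(\widehat T_{UC}>n^{1/5})$ stays bounded away from zero along the sequence. ∎

### S2. An example concerning the exponential rate

Let $J=1$ and $\Delta=[1/4,3/4]$. Let $X$ be uniform on $\{0,1\}$, and let $Y-X$ be standard normal and independent of $X$. Take $n=2m$ and $k=\lfloor m/2-10n^{1/2}\rfloor$.

Consider the event that both groups have size $m$ and that, in each group $X=l$, exactly $k$ responses fall below $[l,l+n^{-2}]$ and exactly $k$ fall above it. Only $O(n^{1/2})$ responses fall inside these intervals. The multinomial formula and $\binom{2k}{k}\ge4^k/(2k+1)$ show that the event has probability at least $\exp(-Cn^{1/2}\log n)$ for some constant $C$.

The columns of $E_n(\tau)$ have norm at most 1, so each shifts the rank of a fitted group quantile by at most $2n^{1/2}$. On the event, for $|\tau-1/2|\le n^{-1/2}$, all fitted values of group $l$ therefore lie in $[l,l+n^{-2}]$. This gives $\widehat\beta^{(1)}(\tau)\ge1/2$ and $\widehat\sigma_n^{(1)}(\tau)^2\le8n^{-3}$, so $n^{-1}\widehat T_{UC}\ge n^{5/2}/16$. A fixed deviation of $n^{-1}\widehat T_{UC}$ from its finite population value thus has probability that is not $O\{\exp(-\eta n)\}$ for any $\eta>0$.
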